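# From covariances to the whole law: FKG sequences and an associated counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the kernel estimator of the distribution functions of a stationary associated sequence can recover the law of the entire sequence, in Ornstein's $\bar d$ distance. We work under a positivity assumption satisfied by FKG sequences, nondecreasing functions of independent variables and nonnegatively correlated Gaussian sequences. In this class the covariances bound the error of a coupling with independent blocks. If they are summable, the sequence is isomorphic to a Bernoulli shift and a kernel estimator of its whole law is strongly consistent. Both conclusions fail if the sum of the covariances is allowed to diverge, however slowly. Finally, the coupling bounds are false under association alone. We construct an integer valued associated sequence whose covariances decrease faster than any power and which is not absolutely regular.

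## 1 Introduction

Random variables $X_n$, $n\ge1$, are associated, in the sense of Esary, Proschan, Walkup [7], if any two coordinatewise nondecreasing functions of them have nonnegative covariance whenever it exists. Uncorrelated associated variables are independent (Newman [15]), and statistical results under association are accordingly stated in terms of $c_j=\mathrm{Cov}(X_1,X_{1+j})$. In this setting Henriques, Oliveira [11] and Azevedo, Oliveira [1] estimated the distribution function of $(X_1,X_{k+1})$, for a fixed $k$. These functions are the terms of the limiting covariance of the empirical process.

The analysis in [1] relies on two principles: the covariances govern the dependence, and blocks of observations may be replaced by independent copies. The second is justified there, as is usual under association, only for characteristic functions of block sums. We study whether these principles hold for the sequence itself, and whether they allow its whole law to be estimated.

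The natural loss for this problem is Ornstein's distance $\bar d$. Two stationary laws are close in $\bar d$ when they can be realized jointly so that the trajectories are close at most times. This controls the finite dimensional distributions at all lags simultaneously. Ornstein, Weiss [17] proved that finite valued processes isomorphic to Bernoulli shifts can be estimated consistently in $\bar d$, while general ergodic processes cannot. Rates of estimation and approximation are known under continuity conditions on the conditional distribution given the past (Csiszár, Talata [6]; Gallo, Lerasle, Takahashi [8]).

Covariance bounds do not directly give such conditions. For integer valued associated variables, Newman's inequality bounds the strong mixing coefficients. Coupling with independent blocks, however, is governed by the stronger coefficients of absolute regularity (Berbee [2]; see also Bradley [4]).

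Our positive results use an assumption, (A2) below, which holds for the standard examples of association. Under (A2) we prove the following.

- The sequence can be coupled with independent blocks of length $d$, with mean error per coordinate at most $3\big(\sum_j\min(j/d,1)c_j\big)^{1/2}$.
- If $\sum_j jc_j<\infty$ and the variables are integer valued, the sequence is absolutely regular.
- If $\sum_jc_j<\infty$, the sequence is isomorphic to a Bernoulli shift, and a kernel estimator of its law converges almost surely in $\bar d$.

The last hypothesis is the one in Newman's central limit theorem [14], and we show that it cannot be relaxed to any rate of divergence.

We also show that the first two conclusions are false under association alone, even when $c_j=O(j^{-a})$ for every $a$. That association goes beyond monotone functions of independent variables was shown by Kahn [13] and, allowing limits, by Gladkov [9], using a law on three binary variables. Our example shows that the difference affects the long range behaviour of stationary sequences. We do not know whether the third conclusion holds without (A2).

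## 2 Definitions and assumptions

For probability measures on $\mathbb R^N$ put
$$W_N(\mu,\nu)=\inf \mathrm E\sum_{i=1}^N\min(|U_i-V_i|,1),$$
where the infimum is over all couplings of $U\sim\mu$ and $V\sim\nu$. If $P,Q$ are laws of sequences, with marginals $P_N,Q_N$ on the first $N$ coordinates, define
$$\bar d(P,Q)=\limsup_{N\to\infty}\frac1N W_N(P_N,Q_N).$$
For stationary laws this is Ornstein's distance, in the version for real variables of Gray, Neuhoff, Shields [10].

Given a law $\mu$ on $\mathbb R^d$, let $\mu^\infty$ be the law of a concatenation of independent blocks distributed as $\mu$. Coupling block by block gives $\bar d(\mu^\infty,\nu^\infty)\le W_d(\mu,\nu)/d$. With $P$ the law of $X_n$, $n\ge1$, write
$$b_d(P)=\bar d\big(P,(P_d)^\infty\big),\qquad \tau_d=\sum_{j\ge1}\min(j/d,1)\,c_j,\qquad \sigma^2=c_0+2\sum_{j\ge1}c_j .$$
The coefficient $\beta(n)$ is the supremum over $l$ of the total variation distance between the joint law of $(X_1,\dots,X_l)$ and $(X_{l+n},\dots,X_{2l+n})$ and the product of their laws. The sequence is absolutely regular if $\beta(n)\to0$.

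A stationary sequence is *Bernoulli* if the shift on its two-sided extension is isomorphic to the shift of an independent and identically distributed (i.i.d.) sequence. Infinite entropy is allowed. We use two results from ergodic theory.

**(B1)** A stationary sequence with finitely many integer values is a factor of an i.i.d. sequence if and only if $b_d(P)\to0$ (Shields [19]).

**(B2)** Factors of i.i.d. sequences are Bernoulli. So is any system generated by an increasing sequence of Bernoulli factors (Ornstein [16]).

Let $\mathcal U$ be a distribution function on $\mathbb R$. With $d=d_n$, the $d$-variate version of the estimator in [1] is
$$\widehat F_n(x_1,\dots,x_d)=\frac1{n-d+1}\sum_{i=1}^{n-d+1}\prod_{l=1}^d\mathcal U\Big(\frac{x_l-X_{i+l-1}}{h_n}\Big).$$
Let $\widehat\mu_n$ be the corresponding measure. Following the scheme of [17], we estimate $P$ by $\widehat P_n$, the law $(\widehat\mu_n)^\infty$ made stationary by a shift uniformly distributed on $\{0,\dots,d-1\}$.

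A function $F$ on $\mathbb R^m\times\mathbb R^l$ has *increasing differences* if
$$F(x',y')-F(x',y)-F(x,y')+F(x,y)\ge0\quad\text{whenever } x\le x',\ y\le y'.$$
Our assumptions are the following.

**(A1)** $X_n$, $n\ge1$, is strictly stationary, square integrable and associated.

**(A2)** If $X'$ is an independent copy of the sequence, then for all $m<N$ and all bounded continuous $F$ with increasing differences,
$$\mathrm EF(X_1,\dots,X_m;X_{m+1},\dots,X_N)\ge \mathrm EF(X_1,\dots,X_m;X'_{m+1},\dots,X'_N).$$

**(A3)** $\sum_jc_j<\infty$.

**(A4)** $m_{\mathcal U}=\int|x|\,d\mathcal U(x)<\infty$, $h_n\to0$, $d_n\to\infty$ and $d_n=o(\log n)$.

Condition (A3) is weaker than the covariance conditions in [1], and no density is required. For $F(x,y)=f(x)g(y)$ with $f,g$ nondecreasing, (A2) is the association inequality. Association is known to give the analogous comparison with completely independent coordinates (Christofides, Vaggelatou [5]). Assumption (A2) asks for it between two blocks.

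**Proposition 2.1** *Assumption (A2) holds if the law of each $(X_1,\dots,X_N)$ is either*

*(a) a weak limit of laws of nondecreasing functions of finitely many independent real variables, or*

*(b) Gaussian with nonnegative covariances.*

**Proof :** (a) The inequality passes to weak limits, so suppose the two blocks are $\varphi(\xi)$ and $\psi(\xi)$, with $\varphi,\psi$ nondecreasing and $\xi_1,\dots,\xi_s$ independent. We use the classical exchange argument (see Tchen [20]). Let $\xi'$ be an independent copy of $\xi$, and put
$$\zeta^r=(\xi'_1,\dots,\xi'_r,\xi_{r+1},\dots,\xi_s).$$
Condition on everything except $\xi_r,\xi'_r$. Then $F(\varphi(\xi),\psi(\zeta^{r-1}))=g(\xi_r,\xi_r)$ and $F(\varphi(\xi),\psi(\zeta^{r}))=g(\xi_r,\xi'_r)$, for a function $g$ with increasing differences. By symmetry, their expected difference is
$$\tfrac12\mathrm E\big[g(\xi_r,\xi_r)+g(\xi'_r,\xi'_r)-g(\xi_r,\xi'_r)-g(\xi'_r,\xi_r)\big]\ge0 .$$
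Summing over $r$ gives (A2).

(b) By mollification we may take $F$ smooth with bounded derivatives. Multiply the covariances between the two blocks by $t\in[0,1]$. The derivative of the expectation in $t$ is $\sum_{i\le m<j}\mathrm{Cov}(X_i,X_j)\,\mathrm E\,\partial_i\partial_jF\ge0$. ■

In both cases the variables are associated [7, 18]. By the successive quantile construction, (a) covers every sequence in which $X_{n+1}$ is stochastically nondecreasing in $(X_1,\dots,X_n)$. This includes stochastically monotone Markov chains and laws with positive MTP$_2$ densities. Case (a) also covers binary laws satisfying the FKG lattice condition (see [13]), their weak limits, and linear processes with nonnegative coefficients.

Section 3 proves the coupling bounds and the Bernoulli property, and Section 4 treats the estimator. Sections 5 and 6 examine the roles of (A3) and (A2).

## 3 Coupling with independent blocks

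Split $\{1,\dots,N\}$ into consecutive blocks. Let $X=(X_1,\dots,X_N)$, and let $X^*$ have independent blocks with the same laws as those of $X$. Write $\Delta_i^sF(x)=F(x+se_i)-F(x)$. A sum $\sum'$ runs over the pairs $i<j$ lying in different blocks.

The next lemma extends Newman's inequality to arbitrary functions of the blocks. The device of adding a dominating function comes from [14].

**Lemma 3.1** *Suppose (A1) and (A2) hold. Let $F$ be bounded and continuous, with $|\Delta_i^s\Delta_j^tF|\le L_{ij}\,st$ for all $s,t>0$ and all $i<j$ in different blocks. Then*
$$|\mathrm EF(X)-\mathrm EF(X^*)|\le{\sum}' L_{ij}\,\mathrm{Cov}(X_i,X_j).$$

**Proof :** Let $\Phi$ be bounded and continuous, with $\Delta_i^s\Delta_j^t\Phi\ge0$ for $i,j$ in different blocks. Fix the coordinates in the first $r-1$ blocks. By telescoping, $\Phi$ has increasing differences between block $r$ and the union of the later blocks. By (A2) and stationarity, making block $r$ independent of the later ones does not increase the expectation. Doing this for $r=1,2,\dots$ gives $\mathrm E\Phi(X)\ge\mathrm E\Phi(X^*)$.

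Let $Q(x)=\sum'L_{ij}x_ix_j$, and let $T_M$ truncate each coordinate to $[-M,M]$. The preceding inequality applies to $(Q\pm F)\circ T_M$. Letting $M\to\infty$, dominated convergence gives
$$|\mathrm EF(X)-\mathrm EF(X^*)|\le\mathrm EQ(X)-\mathrm EQ(X^*),$$
which is the assertion. ■

**Theorem 3.2** *Suppose (A1) and (A2) hold. For all $N$ and $d$, there is a coupling of $X$ with the vector $X^*$ of independent blocks of length $d$ (the last possibly shorter) such that*
$$\frac1N\sum_{i=1}^N\mathrm E\min(|X_i-X_i^*|,1)\le3\,\tau_d^{1/2}.$$
*In particular $b_d(P)\le3\tau_d^{1/2}$.*

**Proof :** At most $N\min(j/d,1)$ pairs at lag $j$ are separated by the blocks. Hence $\kappa:=\sum'\mathrm{Cov}(X_i,X_j)\le N\tau_d$.

By Kantorovich duality, it suffices to bound $\mathrm EF(X)-\mathrm EF(X^*)$ for functions $F$ with $|F(x)-F(y)|\le\sum_i\min(|x_i-y_i|,1)$. Let $F_h(x)=\mathrm EF(x+hZ)$, with $Z$ standard Gaussian in $\mathbb R^N$, and put $\gamma=\sqrt{2/\pi}$. Then $|F_h-F|\le\gamma Nh$ and
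$$|\partial_i\partial_jF_h(x)|=h^{-1}\big|\mathrm E[Z_j\,\partial_iF(x+hZ)]\big|\le\gamma/h .$$
Lemma 3.1 gives
$$|\mathrm EF(X)-\mathrm EF(X^*)|\le\gamma\,(2Nh+\kappa/h).$$
The infimum over $h>0$ is $4\sqrt{N\kappa/\pi}\le3N\tau_d^{1/2}$. ■

The same lemma gives bounds in total variation.

**Theorem 3.3** *Suppose (A1) and (A2) hold, and put $v(n)=\sum_{j\ge n}(j-n+1)c_j$.*

*(a) If the variables are integer valued, then $\beta(n)\le2v(n)$.*

*(b) In general, let the $Z_i$ be independent standard Gaussian variables, independent of the sequence, and let $h>0$. Then $X_i+hZ_i$, $i\ge1$, satisfies $\beta(n)\le v(n)/(\pi h^2)$.*

**Proof :** Split the indices after position $l$. Let $A$ be a Borel set depending only on the coordinates $i\le l$ and $j\ge l+n$.

For (a), take $F(x)=\sum_{z\in A\cap\mathbb Z^N}\prod_i(1-|x_i-z_i|)^+$, the multilinear interpolation of $\mathbb I_A$. Lemma 3.1 applies with $L_{ij}=2$.

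For (b), take $F(x)=\mathrm P(x+hZ\in A)$. Then
$$|\partial_i\partial_jF(x)|=h^{-2}\big|\mathrm E\big[Z_iZ_j\big(\mathbb I_A(x+hZ)-\tfrac12\big)\big]\big|\le\frac1{\pi h^2}.$$

In both cases we may take $L_{ij}=0$ when $l<j<l+n$. At most $j-n+1$ of the remaining pairs have lag $j$. ■

**Theorem 3.4** *Suppose (A1), (A2) and (A3) hold. Then the sequence is Bernoulli.*

**Proof :** By (A3), $\tau_d\to0$, so $b_d(P)\to0$. Choose a finite partition of $\mathbb R$ into intervals whose endpoints are not atoms of $X_1$. Let $P'$ be the law of the sequence of labels of the intervals containing the $X_i$.

If $X_i$ and $X_i^*$ have different labels, then either $X_i$ is within $\eta$ of an endpoint or $|X_i-X_i^*|\ge\eta$. Hence, for $0<\eta\le1$,
$$b_d(P')\le\mathrm P(X_1\text{ is within }\eta\text{ of an endpoint})+b_d(P)/\eta .$$
Letting $d\to\infty$ and then $\eta\to0$ gives $b_d(P')\to0$. By (B1) and (B2), $P'$ is Bernoulli. An increasing sequence of such partitions generates the Borel sets, so (B2) completes the proof. ■

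## 4 Consistency of the estimator

**Theorem 4.1** *Suppose (A1), (A2), (A3) and (A4) hold. Then*
$$\bar d(\widehat P_n,P)\longrightarrow0\qquad\text{a.s.}$$
*If moreover the variables take values in $[0,1]$ and $d_n=\lfloor\log n/(4\log\log n)\rfloor$, then for $n$ larger than an absolute constant,*
$$\mathrm E\,\bar d(\widehat P_n,P)\le3\tau_{d_n}^{1/2}+m_{\mathcal U}h_n+\frac2{\log n}+\sigma n^{-1/5}.$$

**Proof :** Since $P$ is stationary and $W_N$ is convex, the random shift does not increase the distance to $P$. So, with $d=d_n$,
$$\bar d(\widehat P_n,P)\le b_d(P)+W_d(\widehat\mu_n,P_d)/d. \tag{1}$$
Let $\mu_{n,d}$ be the empirical measure of the $n-d+1$ overlapping blocks, and assume $d\le n/2$. Then $W_d(\widehat\mu_n,\mu_{n,d})\le d\,m_{\mathcal U}h_n$.

Fix a positive integer $M$, and let $\eta$ be the reciprocal of a positive integer. Consider the grid of $q=2M/\eta+1$ points of mesh $\eta$ in $[-M,M]$. Truncate each coordinate to $[-M,M]$ and round it at random to a neighbouring grid point, using linear interpolation weights. The probability $w_a(x)$ of rounding $x\in\mathbb R^d$ to $a$ is Lipschitz in each coordinate, with constant $1/\eta$.

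The total variation distance between the rounded versions of $\mu_{n,d}$ and $P_d$ is
$$D_{n,d}=\tfrac12\sum_a|G_a-\mathrm EG_a|,\qquad G_a=\int w_a\,d\mu_{n,d}.$$
The triangle inequality gives
$$\frac{W_d(\widehat\mu_n,P_d)}d\le m_{\mathcal U}h_n+2\eta+\mathrm P(|X_1|>M)+\frac2n\sum_{i=1}^n\mathbb I_{\{|X_i|>M\}}+D_{n,d}. \tag{2}$$

Each $G_a$ is Lipschitz in each observation, with constant $L=2d/(\eta n)$. If $S_n=X_1+\dots+X_n$, both $LS_n+G_a$ and $LS_n-G_a$ are nondecreasing functions of the observations. Their covariance is therefore nonnegative, that is,
$$\mathrm{Var}(G_a)\le L^2\,\mathrm{Var}(S_n)\le L^2n\sigma^2.$$
Summing over the $q^d$ grid points,
$$\big(\mathrm ED_{n,d}^2\big)^{1/2}\le\frac{q^d\,d\,\sigma}{\eta\sqrt n}. \tag{3}$$

For variables in $[0,1]$, take $M=1$ and $\eta=1/\lceil\log n\rceil$. The stated choice of $d_n$ gives $q^d=n^{1/4+o(1)}$. The bound in expectation follows from (1), (2), (3) and Theorem 3.2.

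For the almost sure convergence, keep $M$ and $\eta$ fixed. Let $D_m^*$ be the maximum of $D_{m^2,d}$ over those $d$ with $q^d\le(m+1)^{1/4}$. By (3),
$$\mathrm E(D_m^*)^2=O(m^{-3/2}\log^3m),$$
so $D_m^*\to0$ almost surely.

Let $m^2\le n<(m+1)^2$. For large $n$, (A4) puts $d_n$ in the range of this maximum. Also, the total variation distance between $\mu_{n,d_n}$ and $\mu_{m^2,d_n}$ is $O(1/m)$. Thus $D_{n,d_n}\to0$ almost surely.

The sequence is ergodic by Theorem 3.4. So (1) and (2) give
$$\limsup_n\bar d(\widehat P_n,P)\le2\eta+3\,\mathrm P(|X_1|>M)\qquad\text{a.s.}$$
It remains to let $\eta\to0$ and $M\to\infty$. ■

For variables in $[0,1]$ with $\sum_jjc_j<\infty$, and with $h_n=O(1/\log n)$, the resulting rate is $(\log\log n/\log n)^{1/2}$. We do not claim that this rate is optimal.

## 5 The role of summability

**Theorem 5.1** *Let $\omega_n\ge0$ tend to infinity. There is an uncountable family of binary sequences satisfying (A1) and (A2), with $c_j\to0$ and $\sum_{j=1}^nc_j\le\omega_n$ for all $n$, such that:*

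*(a) any two of their laws are at $\bar d$ distance greater than $1/20$;*

*(b) all but countably many of them are not Bernoulli;*

*(c) no estimator converges in probability, in $\bar d$, at every member of the family.*

*The same holds with the condition on the partial sums replaced by $c_j=O(j^{-a})$ for every $a<1$.*

The construction is a Poisson system of sparse sets. It is related to the Poisson suspensions with random spacers of Janvresse, de la Rue [12]. We divide the proof into two lemmas.

Put $\lambda=1/8$ and $t_k=2^{k^2}$. Choose integers $\ell_r$ with $\ell_{r+1}\ge16\ell_r$ and $\ell_{2k-1}\ge t_k$. Given $s\in\{0,1\}^{\mathbb N}$, let $r_k=2k-1+s_k$. An *$s$-cube of order $K$* is a set
$$t+\Big\{\sum_{k=1}^K\varepsilon_kg_k:\ \varepsilon_k\in\{0,1\}\Big\},\qquad t\in\mathbb Z,\quad g_k\in\{\ell_{r_k},\dots,\ell_{r_k}+t_k-1\}.$$
We call $r_1,\dots,r_K$ its scales. A cube whose scales are all smaller than $r$ has diameter less than $\ell_r/4$. Hence a cube with largest scale $r$ consists of two halves at distance greater than $3\ell_r/4$, and a cube of order $K$ has $2^K$ points.

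Give each $(t,g_1,\dots,g_K)$ an independent Poisson multiplicity with mean $\lambda2^{-K}/(t_1\cdots t_K)$. The number $\nu_i$ of cubes containing $i$ is then Poisson with mean $\lambda$. Put $V_i=\min(\nu_i,1)$.

For large $K$, a given finite window meets at most one half of each cube of order $K+1$. The halves that meet the window form the Poisson system of order $K$ on that window. So the law of $V$ on the window is eventually independent of $K$. This defines a stationary law $P^s$, which satisfies (A1) and (A2) by Proposition 2.1.

**Lemma 5.2** *Under $P^s$, $c_j=0$ for $j\ge1$ outside the intervals $J_k=[3\ell_{r_k}/4,\,9\ell_{r_k}/4]$. Moreover $c_j\le2^k/t_k$ on $J_k$, and $\sum_{j\in J_k}c_j\le2^{k-1}$.*

**Proof :** Let $u_j\le\lambda$ be the expected number of cubes containing both $0$ and $j$. Then
$$c_j=e^{-2\lambda}(e^{u_j}-1)\le u_j.$$
Also $u_j/\lambda$ is the probability that $j$ belongs to a cube with independent uniform $g_k$, translated so that a uniformly chosen point is at $0$.

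In this cube, there are $2^{k-1}$ points whose last digit $\varepsilon$ differing from that of $0$ is the $k$th. Their distance from $0$ lies in $J_k$. Conditionally on everything except $g_k$, each of them equals $j$ with probability at most $1/t_k$. Since the $J_k$ are disjoint, the lemma follows. ■

**Lemma 5.3** *Suppose that, for infinitely many $k$, the sequences $s$ and $s'$ differ in at least half of their first $k$ positions. Then $\bar d(P^s,P^{s'})>1/20$.*

**Proof :** We first show that two cubes with $m$ scales in common share at most $2^m$ points. Use induction on the largest scale present in either cube. If it belongs to one cube only, the other cube meets at most one of its halves. If it belongs to both, each half of the first meets at most one half of the second. In both cases the claim follows from the induction hypothesis.

Take $k$ as in the statement, and let $m\le k/2$ be the number of agreements in the first $k$ positions. Fix an $s$-cube $C$ of order $k$, and let $V',\nu'$ refer to an $s'$-system of large order. The variable $2^{-m}\sum_{i\in C}\nu'_i$ is compound Poisson, with jumps at most $1$ and mean $\lambda2^{k-m}$. Its exponential moment is at most $\exp((e-1)\lambda2^{k-m})$. Therefore
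$$\mathrm P\Big(\sum_{i\in C}V'_i\ge2^{k-1}\Big)\le\exp(-2^{k-m}/4)\le\exp(-2^{k/2-2}).$$
Call $C$ *heavy* when this event occurs. At most $2^{k+k^3}$ $s$-cubes of order $k$ contain a given point. So the probability that the point lies in a heavy cube is at most
$$\delta_k=2^{k+k^3}\exp(-2^{k/2-2}),$$
which tends to $0$.

Consider any coupling of $V\sim P^s$ and $V'\sim P^{s'}$ on $\{1,\dots,N\}$, and let $H$ be the number of disagreements. Extend the probability space so that it carries an $s$-system of large order generating $V$. Split its cubes into subcubes of order $k$.

Apart from a bounded number of sites near the ends, every site with $V_i=1$ lies in one of these subcubes contained in the window. If that subcube is not heavy, more than half of its points are disagreements. The number of sites in such subcubes is therefore at most
$$2\sum_i\nu_i\mathbb I_{\{V_i\ne V'_i\}}\le2H+2\sum_i(\nu_i-1)^+ .$$
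Since $\mathrm E(\nu_i-1)^+\le\lambda^2/2$, we obtain
$$N(1-e^{-\lambda})\le N\delta_k+2\,\mathrm EH+N\lambda^2+O(1).$$
Letting $N\to\infty$ and then $k\to\infty$ gives $\bar d(P^s,P^{s'})\ge(\lambda-\frac32\lambda^2)/2=13/256>1/20$. ■

**Proof (of Theorem 5.1) :** Choose the $\ell_r$ so large that $\omega_n\ge2^k$ whenever $n\ge\ell_{2k-1}/2$. Lemma 5.2 then gives $\sum_{j\le n}c_j\le\omega_n$ and $c_j\to0$. For the last assertion, choose instead $\ell_r=16^r2^{\lceil r/2\rceil^2}$, which gives $c_j\le j^{-1+o(1)}$.

To each $y\in\{0,1\}^{\mathbb N}$ assign a sequence $s$ that is constant on each range $2^i\le k<2^{i+1}$. Use a fixed rule which writes each digit of $y$ on infinitely many of these ranges. Lemma 5.3 applies to any two of the resulting sequences, proving (a).

By (B1), a binary Bernoulli law is at distance less than $1/40$ from some $\mu^\infty$ with rational $\mu$. By (a), each of these countably many laws is that close to at most one member of the family. This proves (b).

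For (c), suppose a consistent estimator exists. For each member there is an $n$ at which its error is less than $1/40$ with probability greater than $2/3$. Uncountably many members share the same $n$, so two of them have $n$-dimensional laws within $1/3$ in total variation. By (a), their two events of success are disjoint. Under the first law these events have probabilities greater than $2/3$ and $1/3$, a contradiction. ■

## 6 Association alone

**Theorem 6.1** *There is an integer valued sequence satisfying (A1), with moments of all orders, such that $c_j=O(j^{-a})$ for every $a>0$ and yet*
$$\beta(n)=1\ \text{ for all }n,\qquad\qquad\limsup_{d\to\infty}d^{\,\varepsilon}\,b_d(P)=\infty\ \text{ for every }\varepsilon>0 .$$

With such covariances, Theorems 3.2 and 3.3 would give $b_d(P)=O(d^{-1/2})$ and $\beta(n)\to0$. So (A2) cannot be removed from either theorem.

The main step is to embed an arbitrary dependent pair into an associated one. Let $V,V'$ take values in a finite set $\mathcal V$ and satisfy
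$$|\mathrm P(V\in S,V'\in S')-\mathrm P(V\in S)\mathrm P(V'\in S')|\le\alpha\qquad\text{for all }S,S'\subset\mathcal V. \tag{4}$$
Order $\Pi=\{\mathbf 0\}\cup\mathcal V\cup\{\mathbf 1\}$ by $\mathbf 0<v<\mathbf 1$, with distinct elements of $\mathcal V$ incomparable.

Let $B$ equal $\mathbf 0$, $V$ or $\mathbf 1$ with probabilities $1-2p$, $p$, $p$. Define $B'$ from $V'$ in the same way. The two choices are independent of each other and of $(V,V')$. Finally, independently and with probability $r$, replace $(B,B')$ by $(\mathbf 1,\mathbf 1)$.

**Lemma 6.2** *If $p\le1/16$ and $2\alpha\le r\le1$, any two increasing subsets of $\Pi^2$ are nonnegatively correlated under the resulting law.*

**Proof :** We may assume that the increasing sets $\mathcal A,\mathcal B$ contain $(\mathbf 1,\mathbf 1)$ and not $(\mathbf 0,\mathbf 0)$. Let $\mathrm P$ refer to the law before the replacement, so that both sets have probability at most $4p$. We claim that
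$$\mathrm P(\mathcal A\cap\mathcal B)-\mathrm P(\mathcal A)\mathrm P(\mathcal B)\ge-\alpha. \tag{5}$$

Suppose one of the sets contains neither $(\mathbf 1,\mathbf 0)$ nor $(\mathbf 0,\mathbf 1)$. Then its probability is at most $4p^2$, and $\mathrm P(\mathcal A)\mathrm P(\mathcal B)\le16p^3\le p^2\le\mathrm P(\mathcal A\cap\mathcal B)$.

Suppose instead that one of these two points belongs to both sets. Then $\mathrm P(\mathcal A\cap\mathcal B)\ge p\ge16p^2\ge\mathrm P(\mathcal A)\mathrm P(\mathcal B)$.

In the remaining case we may assume $(\mathbf 1,\mathbf 0)\in\mathcal A$ and $(\mathbf 0,\mathbf 1)\in\mathcal B$. Define
$$A_0=\{x:(x,\mathbf 0)\in\mathcal A\},\qquad A_1=\{x:(x,\mathbf 1)\in\mathcal A\}\setminus A_0,$$
$$B_0=\{y:(\mathbf 0,y)\in\mathcal B\},\qquad B_1=\{y:(\mathbf 1,y)\in\mathcal B\}\setminus B_0 .$$
Put $a_i=\mathrm P(B\in A_i)$ and $b_i=\mathrm P(B'\in B_i)$. The intersection $\mathcal A\cap\mathcal B$ contains the three disjoint sets $A_0\times B_0$, $A_1\times\{\mathbf 1\}$ and $\{\mathbf 1\}\times B_1$. By (4),
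$$\mathrm P(\mathcal A\cap\mathcal B)\ge a_0b_0-\alpha+p(a_1+b_1).$$
On the other hand, $\mathcal A$ is contained in $(A_0\times\Pi)\cup(A_1\times(\Pi\setminus\{\mathbf 0\}))$. Hence $\mathrm P(\mathcal A)\le a_0+2pa_1$, and likewise $\mathrm P(\mathcal B)\le b_0+2pb_1$. Since $a_0$ and $\mathrm P(\mathcal B)$ are at most $4p$,
$$\mathrm P(\mathcal A)\mathrm P(\mathcal B)\le a_0b_0+8p^2(a_1+b_1).$$
This proves (5).

After the replacement, the covariance of the two indicators is
$$(1-r)\Big[\mathrm P(\mathcal A\cap\mathcal B)-\mathrm P(\mathcal A)\mathrm P(\mathcal B)+r\big(1-\mathrm P(\mathcal A)\big)\big(1-\mathrm P(\mathcal B)\big)\Big]. \tag{6}$$
The bracket is at least $-\alpha+9r/16\ge0$. ■

We apply the lemma to the classical inner product example. Let $\mathcal V=\mathbb F_2^m\times\mathbb F_2$. Let $V=(a,s)$ and $V'=(a',s')$ be jointly uniform subject to
$$s+s'=\langle a,a'\rangle. \tag{7}$$
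Both marginals are uniform, and the joint density with respect to their product is $1+(-1)^{s+s'+\langle a,a'\rangle}$. The matrix with entries $(-1)^{\langle a,a'\rangle}$ has operator norm $2^{m/2}$. So (4) holds with $\alpha=2^{-m/2}$.

For each $k\ge5$ take
$$m=2k^4,\qquad p=2^{-k^2},\qquad r=2^{1-k^4},\qquad \Delta=2^{k^3},\qquad L=2m+5 .$$
Encode $B$ and $B'$ as binary words of length $L$. The states $\mathbf 0$ and $\mathbf 1$ become the constant words. An element of $\mathcal V$ becomes the prefix $110$ for $B$, or $101$ for $B'$, followed by its $m+1$ bits, each written as $10$ or $01$. Call these the *left* and *right* words. They all begin with $1$ and have the same number of ones. The encoding is nondecreasing on $\Pi$.

Take independent copies $(B_t,B'_t)$, $t\in\mathbb Z$. Write the word of $B_t$ starting at position $t$, and that of $B'_t$ starting at $t+\Delta$. Let $Y_i^{(k)}$ be the largest symbol written at position $i$. Do this independently for each $k$, and define
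$$X_i=\sum_{k\ge5}2^kY_i^{(k)} .$$

**Lemma 6.3** *This sequence satisfies (A1), has moments of all orders, and has $c_j=O(j^{-a})$ for every $a$.*

**Proof :** A word is nonzero with probability at most $3p$. Thus $\mathrm P(Y_i^{(k)}=1)\le6Lp$, which gives the moments. Stationarity is clear. Association follows from Lemma 6.2, because it is preserved by independent unions, nondecreasing maps and limits [7].

Let $I_{t,i}$ indicate that the pair $(B_t,B'_t)$ writes a $1$ at $i$. Expanding the product formula for $\mathrm P(Y_0^{(k)}=Y_j^{(k)}=0)$ gives
$$\mathrm{Cov}(Y_0^{(k)},Y_j^{(k)})\le\sum_t\mathrm{Cov}(I_{t,0},I_{t,j}).$$
At most $2L$ terms have $0$ and $j$ in the same word, and each is at most $3p$. At most $L$ terms have them in opposite words, and each is at most $\alpha+r\le2r$, by (4) and (6). Restoring the index $k$,
$$c_j\le\sum_{k\ge5}4^kL_k\Big(6p_k\,\mathbb I_{\{j<L_k\}}+2r_k\,\mathbb I_{\{|j-\Delta_k|<L_k\}}\Big).$$
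The first terms sum to $O(e^{-c\sqrt j})$ and the second to $O(e^{-c(\log j)^{4/3}})$, for some $c>0$. ■

**Proof (of Theorem 6.1) :** Fix $k$. The variable $Y_i=Y_i^{(k)}$ is a binary digit of $X_i$. Say that a left or right word $w$ is *displayed at $t$* if $Y$ equals $w$ on $[t,t+L)$ and vanishes on $(t-L,t)$.

If this happens, then $Y_t=1$, so some written word has a $1$ at $t$. Nonzero words begin with $1$, so that word starts at $t$. It is dominated by $w$, and counting ones shows that it equals $w$.

Let $E_t$ be the event that a left word is displayed at $t$, a right word is displayed at $t+\Delta$, and the corresponding elements of $\mathcal V$ violate (7). These words would have to encode $B_t$ and $B'_t$. Therefore
$$\mathrm P(E_t)=0. \tag{8}$$

At most $6L$ written words meet the window $(t-L,t+L)$, and they come from distinct pairs. So each given left or right word is displayed at $t$ with probability at least
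$$(1-r)\,p\,2^{-m-1}(1-18Lp)\ge p\,2^{-m-2}.$$
Half of the elements of $\mathcal V^2$ violate (7). Thus, if the windows around $t$ and $t+\Delta$ are made independent, $E_t$ has probability at least $p^2/8$.

Put $d=\Delta/2$. Consider the values $t=L,4L,7L,\dots$ whose windows are contained in $[1,d]$. There are at least $\Delta/(8L)$ of them, and their windows depend on disjoint sets of pairs. The same is true of their translates by $\Delta$.

Under the product of the laws of $X$ on $[1,d]$ and $[\Delta+1,\Delta+d]$, the corresponding events $E_t$ are therefore independent. Comparing with (8),
$$\beta(d)\ge1-\exp\Big(-\frac{p^2\Delta}{64L}\Big).$$
The right side tends to $1$ as $k\to\infty$. Since $\beta$ is nonincreasing, $\beta(n)=1$ for every $n$.

Finally, consider the same events and their translates by multiples of $d$, under $(P_d)^\infty$. Each has probability at least $p^2/8$, and each site is involved in at most two of them. By (8), in any coupling with $P$, each event that occurs forces a disagreement in one of its windows. Distinct integers are at distance at least $1$, so
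$$b_d(P)\ge\frac1d\cdot\frac{\Delta}{8L}\cdot\frac{p^2}{16}=\frac{p^2}{64L}.$$
This is $d^{-o(1)}$ as $k\to\infty$. Together with Lemma 6.3, this proves the theorem. ■

The sequence just constructed is a factor of an i.i.d. sequence, hence Bernoulli. It therefore leaves open whether (A1) and (A3) alone imply Theorems 3.4 and 4.1. It does show that a proof under those assumptions could not give any polynomial rate of coupling, even with covariances decreasing faster than every power.
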